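# Lower Bounds for Relaxed Actor-Critic with Lipschitz Policies in Continuous-Time Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves lower bounds for the Relaxed Continuous-Time Actor-Critic (RCTAC) algorithm that hold however its inner loops are solved. They apply to every method with locally Lipschitz actors in which consecutive actors share a critic with nonpositive Hamiltonian, and all critics lie between the optimal value function and the initial critic. We first consider any controllable single-input linear-quadratic problem with at least two states and positive definite cost. We construct Lipschitz stabilizing policies, with $C^1$ value functions and arbitrarily large suboptimality, that trap every such method started from the exact critic: on a prescribed compact set, the cost never falls by more than a prescribed $\epsilon$. We then consider nonlinear problems, possibly non-affine and saturated, whose optimal solution is smooth and is nondegenerate at one state. Here smooth initial policies with Lipschitz constant $O(L)$ keep a fixed cost gap on a fixed open set for order $L$ iterations, if the initial critic is accurate to $1/L$. This order is attained within the same class of methods.

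## I. Introduction

Policy Iteration (PI) approaches the Hamilton-Jacobi-Bellman (HJB) equation by alternately evaluating and improving a stabilizing policy. For Linear-Quadratic (LQ) problems it converges from every stabilizing linear gain [2], and damped versions also decrease the cost [3]. Its nonlinear version [4]–[6] underlies much of adaptive dynamic programming.

Duan *et al.* [1] relaxed PI in two ways. A warm-up phase produces the initial actor and critic by minimizing the squared Hamiltonian. The inner loops of PI are then stopped as soon as certain inequalities for the Hamiltonian hold. The resulting RCTAC algorithm has two properties:

- *P1: Shared Certificate.* Each critic has a nonpositive Hamiltonian for both the old actor and the new actor.
- *P2: No Increase of the Critic.* Each critic lies between the optimal value function and the initial critic.

Theorem 1 of [1] asserts uniform convergence to the optimum from every initialization. The stopping tests leave much freedom, so one might hope to add a rate by using that freedom well. We ask what the best possible sequence of updates can achieve, even with unlimited computation and knowledge of the optimal solution.

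Gaps in the classical convergence proofs have been noticed before. Lee and Sutton [7] observe that monotonicity gives only a semicontinuous limit, whereas Dini's theorem needs a continuous one. Meng *et al.* [8] question the differentiability of the limit and turn to viscosity solutions. Ehring *et al.* [9] study the regularity of the iterates and the invariance of their domains.

The negative results we know concern particular update rules. PI can stop at a suboptimal policy in undiscounted discrete-time problems [10]. An actor can be caught in a local minimum of a nonconvex Hamiltonian [11], and mismatched quadrature can prevent convergence [12]. Howard's rule can take very many steps on finite decision processes [13], [14]. None of these results restricts all methods with properties P1 and P2.

Our main contributions, all for locally Lipschitz actors, are as follows:

1. On every controllable single-input LQ problem with $n\ge2$ states and positive definite cost, we construct Lipschitz initial policies that no method satisfying P1 and P2, started from the exact critic, ever improves by more than $\epsilon$ on a given compact set. Their suboptimality can be arbitrarily large. For $n=2$, they approximate every stabilizing linear policy uniformly (Theorem 1).
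2. For nonlinear problems with a smooth optimal solution and a nondegeneracy condition at one state, we construct smooth $O(L)$-Lipschitz policies from which every such method needs $\Omega(L)$ iterations, if the initial critic is accurate to $1/L$. The gap persists on a fixed open set, so the bound also applies to the mean cost (Theorem 2).
3. From the same smooth policies, a method satisfying P1 and P2 reaches the optimum in $O(L)$ iterations, using a suitable initial critic of that accuracy (Theorem 3).

The proofs use a connectedness argument in the spirit of Ważewski's principle [15]. It resembles the argument that a continuous feedback cannot steer all states around an obstacle [16]. Here the control problem has no obstacle. The initial critic creates one, and P1 and P2 preserve it.

**Organization:** Section II defines the class of methods. Section III constructs the permanent trap. Section IV proves the matching bounds for smooth initial policies. Section V gives two examples, and Section VI concludes.

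## II. Mathematical Preliminaries

### A. HJB Equation

Consider the system $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb U\subseteq\mathbb R^m$ and running cost $l$. Both $f$ and $l$ are smooth, $f(0,0)=0$, and $l$ is positive definite. A *policy* is a locally Lipschitz map $\pi$ from states to $\mathbb U$. Its value function is
$$V^\pi(x)=\int_0^\infty l\big(x(t),\pi(x(t))\big)\,dt,\qquad x(0)=x,$$
with $V^\pi(x)=\infty$ if the trajectory does not exist for all time. The optimal value $V^\star$ is the infimum of the cost over all controls. The Hamiltonian is $H(x,u,p)=l(x,u)+p^\top f(x,u)$.

In every problem below, $V^\star$ is smooth in the region of interest and solves the HJB equation. The *excess running cost*
$$r(x,u):=H(x,u,\nabla V^\star(x))$$
is therefore nonnegative, and it vanishes at the optimal policy $u=\pi^\star(x)$. Since $r=l+\frac{d}{dt}V^\star$ and $V^\pi\ge V^\star$, every arc of a trajectory of $\pi$ in that region satisfies
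$$V^\pi(x(0))-V^\star(x(0))\ge\int_0^t r\,ds. \tag{1}$$

### B. Relaxed Policy Iteration

The second phase of RCTAC [1, Algorithm 3] accepts a critic $V^{i+1}$, and then an actor $\pi^{i+1}$, when the following hold at all states:
$$H(x,\pi^i,\nabla V^i)\le H(x,\pi^i,\nabla V^{i+1})\le0, \tag{2}$$
$$H(x,\pi^{i+1},\nabla V^{i+1})\le0. \tag{3}$$
We work with a larger class, in which the critics need no regularity.

**Definition 1** (Certificate). A function $V$ *certifies* a policy $\pi$ on $\Omega$ if $V(x(t))+\int_0^tl\,ds\le V(x(0))$ along every arc of a trajectory of $\pi$ contained in $\Omega$.

**Definition 2** (Certified Run). A sequence $(V^i,\pi^i)_{i\ge0}$ is a *certified run* on $\Omega$ if, for every $i$, both $V^i$ and $V^{i+1}$ certify $\pi^i$ on $\Omega$, and $V^\star\le V^i\le V^0$ on $\Omega$.

The next lemma is the monotonicity argument of [1].

**Lemma 1.** Let $V^i\in C^1$ with $V^i(0)=0$. Suppose (2) and (3) hold on a set $\Omega'\supseteq\Omega$, and the trajectories of each $\pi^i$ from $\Omega$ stay in $\Omega'$ and tend to $0$. Then $(V^i,\pi^i)$ is a certified run on $\Omega$.

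*Proof.* Integrating (2) shows that $V^i$ and $V^{i+1}$ certify $\pi^i$. Letting $t\to\infty$ gives $V^i\ge V^{\pi^i}\ge V^\star$. By (2), $V^i-V^{i+1}$ is nonincreasing along the trajectories of $\pi^i$. It tends to zero, so it is nonnegative. ∎

For a certified run, write $E^i=V^i-V^\star$. Along the arcs of $\pi^i$ in $\Omega$,
$$E^j(x(t))+\int_0^tr\,ds\le E^j(x(0)),\qquad 0\le E^j\le E^0,\qquad j\in\{i,i+1\}. \tag{4}$$

### C. Corrugated Walls

Both of our initial policies have a thin, rapidly oscillating, repelling set, which we call a *wall*. Leaving the wall is cheap, so $E^0$, and hence every $E^i$, is small beside it. A trajectory of $\pi^i$ that ends where $E^i$ is large must therefore have followed the wall. Following the wall is expensive, so $E^{i+1}$ is large where that trajectory began. The expense comes from the following fact.

**Lemma 2.** Let $\zeta$ and $\vartheta$ be continuous on an interval, with $|\zeta-\sin\vartheta|\le1/2$. If $\vartheta$ has a net increase $\Theta\ge16$, then the total variation of $\zeta$ is at least $\Theta/8$.

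*Proof.* The function $\vartheta$ visits, in order, at least $\Theta/4-1$ consecutive extremal points of the sine. Between two such visits, $\zeta$ changes by at least $1$. Finally, $\Theta/4-2\ge\Theta/8$. ∎

## III. A Permanent Trap for Linear-Quadratic Problems

### A. Description of the Initial Policy

**Assumption 1.** The problem is $f=Ax+Bu$, $l=x^\top Qx+u^2$, $\mathbb U=\mathbb R$, where $n\ge2$, $Q\succ0$ and $(A,B)$ is controllable.

Let $\pi^\star(x)=K^\star x$, $A^\star=A+BK^\star$ and $v=u-K^\star x$. Then $\dot x=A^\star x+Bv$ and $r=v^2$. We call $\int v^2dt$ the *energy* of a trajectory.

The transpose of $A^\star$ has a two-dimensional invariant subspace. So there is a matrix $\Pi\in\mathbb R^{2\times n}$ of rank two with $\Pi A^\star=\bar A\Pi$. For $n=2$ we take $\Pi=I$. The variable $\xi=\Pi x$ obeys
$$\dot\xi=\bar A\xi+\bar Bv,\qquad \bar B=\Pi B, \tag{5}$$
where $\bar A$ is Hurwitz and $(\bar A,\bar B)$ is controllable. We identify planar sets and functions with their pullbacks under $\Pi$.

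Fix $\epsilon>0$ and any $F$ for which $\bar A+\bar BF$ is Hurwitz. Then
$$K=K^\star+F\Pi \tag{6}$$
is a stabilizing gain, with value function $V^K$. We modify the policy $Kx$ in three steps.

*1) Making the policy optimal near $\xi=0$.* The characteristic polynomial of $\bar A+\lambda\bar BF$ is affine in $\lambda$, and a monic quadratic is Hurwitz exactly when its coefficients are positive. These matrices are therefore Hurwitz for $0\le\lambda\le1$. Let $P_\lambda$ solve their Lyapunov equations with right-hand side $-I$.

Take a smooth $\lambda:\mathbb R^2\to[0,1]$ that vanishes near $0$ and equals $1$ for $|\xi|\ge\rho$. Put
$$\bar v(\xi)=\lambda(\xi)F\xi,\qquad \bar X(\xi)=\bar A\xi+\bar B\bar v(\xi).$$
The derivative of $\xi^\top P_{\lambda(\xi)}\xi$ along $\bar X$ is $-|\xi|^2+O(|\xi|^3|\nabla\lambda|)$. We let $\lambda$ vary so slowly in $\log|\xi|$ that this derivative is at most $-|\xi|^2/2$.

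Let $\varphi_t$ be the flow of $\bar X$, and let $\bar E(\xi)=\int_0^\infty\bar v(\varphi_t\xi)^2dt$. This function is smooth, and $\bar E=O(|\xi|^2)$ uniformly in $\rho$. The feedbacks $\bar v$ and $F\xi$ generate the same trajectory until $|\xi|\le\rho$. We can therefore fix $\rho\le\epsilon$ so that
$$|V^\star+\bar E-V^K|\le\epsilon/2,\qquad|\bar v-F\xi|\le\epsilon/2. \tag{7}$$

Let $\Sigma$ be a level ellipse of $\xi^\top P_0\xi$ so small that $\lambda=0$ inside $2\Sigma$. Then $\bar E=0$ on and inside $\Sigma$. The $\bar X$-orbit of each $\xi\ne0$ meets $\Sigma$ in exactly one point, which we call the *label* of $\xi$. The label is a smooth function of $\xi$.

*2) Choosing strips.* Choose finitely many points of $\Sigma$, at least two, none of which is an eigenvector of $\bar A$. Controllability shows that $\bar A$ is not scalar, so at most four points are excluded. The remaining parameters $\kappa$, $\gamma$ and $L$ will be chosen in that order. In this section, positive constants $c,C$ may depend on everything fixed so far, but not on $\kappa$, $\gamma$, $L$ or the run.

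For each chosen point $\xi_0$, the vectors $\xi_0$ and $\bar A\xi_0$ are independent. Hence
$$\xi=\varphi_\tau\big((1+y)\xi_0\big),\qquad\tau\in\mathbb R,\quad|y|<y_0,$$
defines coordinates near its orbit. Take $y_0\le1/2$ so small that these charts are disjoint and their parts $\tau\ge1$ lie inside $\Sigma$. The set $|y|\le5/L$ is a *strip*, and the orbits $y=\pm5/L$ are its *edges*.

For $\tau\ge0$ we have $\xi=(1+y)e^{\bar A\tau}\xi_0$. Write
$$e^{-\bar A\tau}\bar B=b(\tau)\xi_0+a(\tau)\bar A\xi_0,\qquad N(\tau)=|e^{-\bar A\tau}\bar B|.$$
Then (5) becomes
$$\dot y=b(\tau)v,\qquad\dot\tau=1+\frac{a(\tau)v}{1+y}. \tag{8}$$
For $\tau,t\ge0$, the following estimates hold:
$$ce^{ct}N(\tau)\le N(\tau+t)\le e^{Ct}N(\tau), \tag{9}$$
$$|a|,\ |b|,\ |a'|,\ |b'|,\ |N'|,\ |\nabla_\xi\tau|,\ |\nabla_\xi y|,\ |\xi|^{-1}\le CN(\tau), \tag{10}$$
$$\int_\tau^{\tau+1}b^2\ge cN(\tau)^2. \tag{11}$$

Estimate (9) holds because $\bar A$ is Hurwitz. For (10), note that $\bar B,\bar A\bar B$ is a basis, so $\|e^{-\bar A\tau}\|\le CN(\tau)$. For (11), write $b(\tau+t)=p^\top e^{-\bar At}e^{-\bar A\tau}\bar B$, where $p^\top\xi_0=1$ and $p^\top\bar A\xi_0=0$. If $p^\top$ were a left eigenvector of $\bar A$, its eigenvalue would be zero. Thus $(p^\top,\bar A)$ is observable, which gives (11).

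*3) Inserting walls.* Fix a smooth $\psi$ supported in $(-4,4)$, with $\psi=1$ on $[-1,1]$ and $|\psi'|\le1/2$. Fix a smooth odd $G$ that is positive on $(0,5)$, vanishes on $[5,\infty)$, and has $G'(0)=0$. Define $h(\vartheta,\zeta)$ and $\Psi(\vartheta,\zeta)$ by
$$\zeta=h+\psi(h)\sin\vartheta,\qquad\Psi=\psi(h)\cos\vartheta+\big(1+\psi'(h)\sin\vartheta\big)G(h).$$
The function $\Psi$ is smooth, periodic in $\vartheta$, and zero for $|\zeta|\ge5$. Moreover,
$$\frac{d\zeta}{d\vartheta}=\Psi(\vartheta,\zeta)\quad\Longleftrightarrow\quad\frac{dh}{d\vartheta}=G(h). \tag{12}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero for $\tau\le1$ and one for $\tau\ge2$. In each chart, set
$$\zeta=Ly,\qquad\vartheta(\tau)=\kappa L\int_0^\tau\frac{\chi b^2}{N^2},\qquad k=\frac{\kappa\chi b}{N^2}\,\Psi(\vartheta,\zeta),\qquad\tilde v=\frac{k}{1-ak/(1+y)}.$$
Put $\tilde v=0$ outside the strips. By (10), $|ak/(1+y)|\le1/2$ for small $\kappa$. The initial policy is
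$$\pi^0(x)=K^\star x+\bar v(\Pi x)+\tilde v(\Pi x). \tag{13}$$
The *wall* of a strip is the set where $\tau\ge1$ and $|h|\le1/2$. On the wall, $|\zeta-\sin\vartheta|\le1/2$.

### B. Non-Convergence Analysis

**Lemma 3.** For small $\kappa$ and large $L$, the policy $\pi^0$ is globally Lipschitz, smooth outside $\ker\Pi$, and globally asymptotically stabilizing, and $|\tilde v|\le C\kappa$. Its value function is $C^1$ and has the form $V^{\pi^0}=V^\star+\bar E+U$. Here $0\le U\le C\kappa^2$, and $U$ vanishes on the edges and outside the strips. At strip points with $\tau\ge1$ that are off the wall,
$$U\le\frac{C}{LN(\tau)^2}. \tag{14}$$

*Proof.* Let $C_L$ denote constants that may depend on $L$. By (10), $|\tilde v|\le C\kappa/N\le C\kappa|\xi|$. The partial derivatives of $\tilde v$ in $\tau$ and $y$ are bounded by $C_L/N$. Hence $|\nabla_\xi\tilde v|\le C_L$, and $\tilde v$ is Lipschitz.

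Under $\pi^0$ and for $\tau\ge0$, (8) gives $\dot\tau=(1-ak/(1+y))^{-1}\in[2/3,2]$ and $v=k\dot\tau$. Thus $d\zeta/d\tau=Lbk=\vartheta'\Psi$, so the trajectories follow (12). The energy spent by $\tilde v$ is
$$U(\tau,y)=\int_\tau^\infty\frac{k^2}{1-ak/(1+y)}\,d\tau', \tag{15}$$
where the integrand is evaluated along the trajectory. By (9) and (10), $U\le C\kappa^2N(\tau)^{-2}$ for $\tau\ge0$. For $\tau\le1$, $U$ does not depend on $\tau$.

A solution of (12) starting with $|h|\ge1/2$ has $|h|\ge4$ after a bounded time, and it satisfies $\int G^2d\vartheta\le5\max|G|$. So $\int\Psi^2d\vartheta\le C$. Since $k^2\le(\kappa/L)N^{-2}\Psi^2\vartheta'$, this and (9) prove (14).

It remains to differentiate (15). The derivative $G'$ vanishes at every zero of $G$. For each $\alpha>0$, the compact set $\{G'\ge\alpha\}$ therefore contains no equilibrium, and the monotone solutions of (12) spend a uniformly bounded time in it. The derivative of the flow of (12) over a time $\Theta$ is thus at most $C_\alpha e^{\alpha\Theta}$.

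We have $\vartheta'\le C_L$, and the $y$-derivative of the integrand in (15) is bounded by $C_LN^{-2}$. For small $\alpha$, (9) allows differentiation under the integral and gives $|\partial_yU|\le C_LN^{-2}$. The transport equation for $U$ gives the same bound for $\partial_\tau U$. By (10), $|\nabla_\xi U|\le C_L|\xi|$ near $0$, so $U\in C^1(\mathbb R^2)$.

Finally, $V^\star+\bar E+U$ is positive definite and proper, and its derivative along $\pi^0$ is $-l$. This proves stability and identifies the value function. ∎

Now consider a certified run starting from $(V^{\pi^0},\pi^0)$, so that $E^0=\bar E+U$. We take $\Omega=\mathbb R^n$ for the moment and return to bounded domains at the end.

By (4), a trajectory of $\pi^i$ that reaches a zero of $E^0$ has $v=0$ from then on. This has two consequences.

- A trajectory that meets an edge on or inside $\Sigma$ stays on that edge.
- We have $\pi^i=\pi^\star$ on $\ker\Pi$. By uniqueness of solutions, no trajectory from outside $\ker\Pi$ reaches it in finite time.

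Call a point of a strip *$i$-low* if $\tau\ge3$ and $E^i\le\gamma N(\tau)^{-2}$ there.

**Lemma 4.** For small $\gamma$ and all sufficiently large $L$, the following hold for every $i$ and every trajectory of $\pi^i$ starting at a point that is $i$-low or $(i+1)$-low.

(a) It stays in its strip, and $|\tau(t)-\tau(0)-t|\le1/2$ for $0\le t\le4$.

(b) It is off the wall at some time in $[0,2]$.

(c) It is $i$-low at all times $t\ge2$.

*Proof.* Let $N_0=N(\tau(0))$. In either case, (4) bounds the energy by $\gamma N_0^{-2}$. As long as $t\le4$ and $\tau(0)-1\le\tau\le\tau(0)+5$, the trajectory cannot pass an edge. Also, (8)–(10) and the Cauchy-Schwarz inequality give
$$\int_0^t\big(|\dot y|+|\dot\tau-1|\big)\,ds\le C\sqrt\gamma. \tag{16}$$
For small $\gamma$ this is at most $1/2$, which proves (a) on $[0,4]$.

On $[0,2]$, $\tau$ increases by at least $1$. By (9) and (11), $\vartheta$ increases by at least $c\kappa L$. If the trajectory stayed on the wall, Lemma 2 would give $\int_0^2|\dot y|\,dt\ge c\kappa/8$ for large $L$. Choose $\gamma$, independently of $L$, so that this contradicts (16). This proves (b).

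Let $t_1\le2$ be a time off the wall. For $2\le t\le4$, (4), (9) and (14) give
$$E^i(x(t))\le E^0(x(t_1))\le\frac{C}{LN_0^2}\le\frac{\gamma}{N(\tau(t))^2}$$
when $L$ is large. Repeating the argument from the times $2,4,\dots$ completes (a) and (c). ∎

**Lemma 5.** For every $i$, no path of $i$-low points in a strip joins its two edges.

*Proof.* A path joining the edges contains a point with $h=0$. By (12), the trajectory of $\pi^0$ from that point stays on the wall. By Lemma 4(b), the point is not $0$-low. This proves the case $i=0$.

Suppose a path of $(i+1)$-low points joins the edges. The time-$2$ flow map of $\pi^i$ is continuous and keeps the endpoints on their edges. By Lemma 4(c), the image is a path of $i$-low points joining the edges. The claim follows by induction. ∎

The last lemma shows that a trajectory saves little energy unless its label changes.

**Lemma 6.** For every compact $\mathcal D\subset\mathbb R^2$ and $\epsilon'>0$, there is $\delta>0$ with the following property. Consider any solution of (5) that starts in $\mathcal D$ outside $\Sigma$ and is stopped when it first reaches $\Sigma$. If its set of labels has diameter at most $\delta$, then its energy is at least $\bar E(\xi(0))-\epsilon'$.

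*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$. Their energies are bounded. Since $\bar A$ is Hurwitz, their states are bounded in $L^2$, so their durations are bounded too. Extend the controls by zero. Along a subsequence, the durations converge, the controls converge weakly in $L^2$, and the states converge uniformly.

The limit ends on $\Sigma$, has a constant label, and has energy at most $\bar E(\xi(0))-\epsilon'$. Write it as $\xi(t)=\varphi_{s(t)}(\xi(0))$, with $s$ absolutely continuous. Then
$$(\dot s-1)\bar X=\bar B(v-\bar v)\quad\text{almost everywhere}.$$
Where $\bar X$ is not parallel to $\bar B$, this forces $\dot s=1$ and $v=\bar v$.

The points where $\bar X$ is parallel to $\bar B$ are the zeros of $\det(\bar B,\bar A\xi)$. At such a point, the derivative of this determinant along $\bar X$ is $\det(\bar B,\bar A\bar X)$, which is nonzero by controllability. These points are thus isolated on the orbit, and $\dot s=0$ at almost every time spent at them.

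Consequently $-\frac d{dt}\bar E=\bar v^2\dot s\le v^2$ almost everywhere. The energy of the limit is at least $\bar E(\xi(0))$, a contradiction. ∎

**Theorem 1.** Let Assumption 1 hold, let $K$ be as in (6), let $\mathcal K\subset\mathbb R^n$ be compact, and let $\epsilon>0$. There are a ball $\Omega$ and a globally Lipschitz, globally asymptotically stabilizing policy $\pi^0$ with the following properties.

1. $\pi^0$ is smooth outside $\ker\Pi$, equals $Kx$ where $|\Pi x|\ge\epsilon$, and satisfies $|\pi^0(x)-Kx|\le\epsilon$ everywhere.
2. $V^{\pi^0}\in C^1(\mathbb R^n)$ and $|V^{\pi^0}-V^K|\le\epsilon$.
3. Every certified run on $\Omega$ that starts from $(V^{\pi^0},\pi^0)$ satisfies
$$V^{\pi^i}(x)\ge V^K(x)-\epsilon\qquad\text{for all }x\in\mathcal K\text{ and all }i\ge0.$$

*Proof.* Take $\delta$ from Lemma 6 for $\Pi\mathcal K$ and $\epsilon/2$. Choose the points on $\Sigma$ so that they cut it into arcs of length at most $\delta/2$. For small $\kappa$, we have $U\le1$, and parts 1 and 2 follow from (7) and Lemma 3. Choose $\gamma$ by Lemma 4.

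We claim that, for large $L$, no trajectory of any $\pi^i$ from $\mathcal K$ visits both edges of one strip. Suppose one does, and take its arc between the two visits. Extend both ends of the arc along their edges, by trajectories of $\pi^0$, until they lie inside $\Sigma$. This gives a path $\Gamma$. Every point of $\Gamma$ is an edge point or is reached from one under $\pi^i$.

Move $\Gamma$ by the flow of $\pi^i$ for a long time $T$. Its trajectories have bounded energy, so $\int_0^\infty|x|^2dt\le C$ on each of them. Each therefore has $|x(t)|^2\le C/T$ at some time $t\le T$, and then
$$V^\star(x(T))\le V^i(x(T))\le V^i(x(t))\le V^0(x(t)).$$
Thus the image of $\Gamma$ tends to the origin uniformly. For large $T$, it lies in the unit ball and meets the strips only where $\tau\ge6$.

The image avoids $\ker\Pi$, and its endpoints remain on the two edges. Its label must therefore cross the original strip, or travel around $\Sigma$ the other way and cross another strip. In either case, a subpath lies in one strip and joins its edges. We show that every point $x_1$ of this subpath is $i$-low, contrary to Lemma 5.

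If $x_1$ is on an edge, then $E^i(x_1)=0$. Otherwise, follow its trajectory back to the last point $x_2$ on an edge of this strip. The point $x_2$ is outside $\Sigma$, since the trajectory would otherwise have stayed on the edge. Also $E^i(x_2)\le\bar E(x_2)$, and $x_2$ lies in a bounded set independent of $L$, $i$ and the run.

After $x_2$, the trajectory stays in the strip, whose labels have diameter $O(1/L)$. For large $L$, apply Lemma 6 with $\epsilon'=\gamma N(3)^{-2}$. By (4), $E^i\le\epsilon'$ once the trajectory reaches $\Sigma$. The trajectory is therefore $i$-low when it first reaches $\tau=3$. By Lemma 4(a), it then needs more than two time units to reach $x_1$. By Lemma 4(c), $x_1$ is $i$-low. This proves the claim.

Now let $x\in\mathcal K$ lie outside $\Sigma$. Its trajectory under $\pi^i$ has finite energy, so it reaches $\Sigma$. Its labels form a connected set that, by the claim, omits a label of every strip. For large $L$, this set has diameter at most $\delta$. Lemma 6, (1) and (7) give
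$$V^{\pi^i}(x)\ge V^\star(x)+\bar E(x)-\epsilon/2\ge V^K(x)-\epsilon.$$
On and inside $\Sigma$, the same inequality holds because $\bar E=0$.

Finally, we reduce to a ball. Every solution of $\dot x=A^\star x+Bv$ satisfies $|x(t)|\le C(|x(0)|+\|v\|_{L^2})$, and certified arcs have energy at most $C|x(0)|^2+1$. We used three successive families of such arcs: from $\mathcal K$, along the edges, and from $\Gamma$. The induction in Lemma 5 then follows arcs of $\pi^{i-1},\dots,\pi^0$ from the unit ball. Each of these increases $\tau$ by at least $1$, so their total energy is at most $C\gamma$ by (9).

All the arcs used thus lie in a ball independent of $i$ and of the run. If the run is certified only on a larger ball $\Omega$, the same bounds hold up to the first exit from $\Omega$, and so no exit occurs. ∎

**Remark 1.** The gap $V^K-V^\star$ can be arbitrarily large. It equals $\xi^\top S\xi$, and the Lyapunov equation for $S$ gives $|F|^2\le2\|S\|(\|\bar A\|+|\bar B||F|)$. Pole placement provides stabilizing $F$ of arbitrarily large norm. For $n=2$, (6) covers every stabilizing gain.

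**Remark 2.** The condition $n\ge2$ is necessary. For $n=1$, $E^0$ is nondecreasing in $|x|$ on each half-line. Hence $V^0$ certifies $\pi^\star$, and one update suffices.

**Remark 3.** The pair $(V^{\pi^0},\pi^0)$ has zero Hamiltonian, so it is a global minimizer of the warm-up loss. The analysis in [1] disregards network approximation errors. Under that convention, its convergence claim fails from this pair for every inner solver that produces locally Lipschitz actors. Our policy oscillates infinitely often near $\ker\Pi$, and we do not claim that a finite network represents it. The next section treats smooth policies and inexact initial critics.

## IV. Iteration Complexity from Smooth Policies

### A. Description of the Initial Policy

We return to general dynamics.

**Assumption 2.** The set $\Omega=\{V^\star\le\bar c\}$ is compact, where $\bar c>0$. Near $\Omega$, the functions $V^\star$ and $\pi^\star$ are smooth and solve the HJB equation, $V^\star$ is positive definite, and $\pi^\star(0)=0$.

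**Assumption 3.** There is a state $\bar x$ with $0<V^\star(\bar x)<\bar c$ such that $\pi^\star(\bar x)$ is interior to $\mathbb U$. For some $e\in\mathbb R^m$, the vector $\partial_uf(\bar x,\pi^\star(\bar x))e$ is not a multiple of $f(\bar x,\pi^\star(\bar x))$. For some $\mu>0$, all $x$ near $\bar x$ and all $u\in\mathbb U$,
$$r(x,u)\ge\mu\,|f(x,u)-f(x,\pi^\star(x))|^2.$$

Take a small flow box for the optimal closed loop, based on the level set of $V^\star$ through $\bar x$. An optimal orbit meets that level set at most once, so it never returns to the box after leaving it.

Multiplying $f$ and $l$ by the same positive constant changes neither values nor certificates. After rescaling, we may therefore take the box to be $(-12,12)^n$, with coordinates $x=(\tau,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and optimal vector field $e_1=(1,0,0)$. Constants and auxiliary functions are chosen anew in this section.

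By Assumption 3, we can choose the box, the coordinate $y$ and $w_0>0$ so that, for $|w|\le w_0$, the control $u=\pi^\star(x)+we$ lies in $\mathbb U$ and satisfies
$$f=e_1+wg(x,w),\qquad|wg|\le\tfrac12,\qquad g_y\ge b_0>0,\qquad r\le C_0w^2\le\tfrac12l. \tag{17}$$
Here $g_y$ is the $y$-component of $g$. After adjusting $\mu$, every controlled arc in the box satisfies
$$\int_0^T|\dot x-e_1|\,dt\le\Big(\frac T\mu\int_0^Tr\,dt\Big)^{1/2}. \tag{18}$$

Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. Put $\chi(x)=\prod_j\psi(x_j)$. Fix $0<\sigma\le w_0/4$ and $\kappa=b_0\sigma/6$, and note that $\kappa\le1$. For a small $\beta\le\sigma$, chosen below independently of $L$, define
$$h=Ly-\sin(\kappa L\tau),\qquad w=\sigma\chi(x)\psi(Ly)\,h-\beta\chi(x+6e_1),\qquad\pi_L=\pi^\star+we. \tag{19}$$
The first term of $w$ creates the wall $\{|h|<1/2\}$. The second pushes an open set of trajectories to the wrong side of it.

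By (17), $\frac d{dt}V^\star=r-l\le-l/2$ under $\pi_L$. Hence $\Omega$ is invariant and $\pi_L$ is asymptotically stabilizing. The function $V^{\pi_L}=V^\star+\int_0^\infty r\,dt$ is smooth, since the integrand vanishes after a bounded time.

### B. Lower Bound Analysis

**Lemma 7.** There are $c_1,C_1>0$, independent of $\beta$ and $L$, such that the following hold for large $L$.

(a) If $x\in[-1,1]^n$ and $\pm h(x)\ge1/2$, then the trajectory of $\pi_L$ from $x$ keeps $\pm h\ge1/2$ in the box, and $V^{\pi_L}(x)-V^\star(x)\le C_1/L$.

(b) Any controlled arc that stays on the wall for a time $T\ge32/(\kappa L)$ has $\int r\,dt\ge c_1T$.

*Proof.* (a) Take $h\ge1/2$, the other case being symmetric. While $x\in[-2,2]^n$, $h\ge1/2$ and $Ly\le2$, we have $w=\sigma h$. Therefore
$$\dot h\ge L\big(b_0\sigma/2-3\kappa/2\big)=Lb_0\sigma/4.$$
The trajectory thus has $Ly\ge2$ within time $O(1/L)$, before it can leave $[-2,2]^n$. From then on $w\ge0$, and $y$ is nondecreasing.

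Throughout, $0\le w\le4\sigma$ and $\dot y\ge b_0w$, and $w$ vanishes unless $|Ly|<3$. So $\int w\,dt\le6/(b_0L)$. By (17), $\int r\,dt\le24C_0\sigma/(b_0L)$.

(b) Let $I=\int_0^T|\dot x-e_1|\,dt$. If $I\le T/2$, then $\kappa L\tau$ increases by at least $\kappa LT/2\ge16$, and Lemma 2 gives $I\ge\kappa T/16$. The latter bound also holds if $I>T/2$. Now (18) gives the claim with $c_1=\mu\kappa^2/256$. ∎

Consider a certified run on $\Omega$ with $\pi^0=\pi_L$ and $V^0\le V^{\pi_L}+1/L$. Put $\theta=(C_1+1)/L$. By Lemma 7(a),
$$x\in[-1,1]^n\text{ and }E^i(x)>\theta\quad\Longrightarrow\quad x\text{ is on the wall}. \tag{20}$$
For $d>0$, call a path in $[-1+d,1-d]^n$ from $\{y\le-d\}$ to $\{y\ge d\}$ a *$d$-crossing*.

**Lemma 8.** There is $C_2$, independent of $\beta$ and $L$, such that for $s=C_2/L$ and every $i$, each $(i+1)s$-crossing contains a point where $E^i>\theta$.

*Proof.* Let $T=\max\{32/(\kappa L),\,2\theta/c_1\}$ and $s=T+\sqrt{T\theta/\mu}$. Consider an arc of duration $T$ with $\int r\,dt\le\theta$. By (18), it stays within distance $s$ of its starting point. By Lemma 7(b), it cannot stay on the wall.

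Suppose $E^0\le\theta$ on an $s$-crossing, and move the path by $\pi_L$ for time $T$. All its arcs stay in $[-1,1]^n$. By Lemma 7(a), the endpoints keep opposite signs of $h$, so some arc ends at $h=0$. By Lemma 7(a) again, that arc lies entirely on the wall, a contradiction.

Assume the claim for $i$, and suppose $E^{i+1}\le\theta$ on an $(i+2)s$-crossing. Move this path by $\pi^i$ for time $T$. By (4) with $j=i+1$, all its arcs have $\int r\,dt\le\theta$, so the image is an $(i+1)s$-crossing. Some arc therefore ends where $E^i>\theta$. By (4) with $j=i$, we have $E^i>\theta$ on the whole arc. By (20), it stays on the wall, again a contradiction. ∎

**Theorem 2.** Let Assumptions 2 and 3 hold, and let $\epsilon>0$. There are $c,C>0$ and a nonempty open set $\mathcal O\subset\Omega$ such that, for every sufficiently large $L$, some smooth stabilizing policy $\pi_L$ has the following properties.

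1. On $\Omega$, $|\pi_L-\pi^\star|\le\epsilon$ and $\pi_L$ has Lipschitz constant at most $CL$. It equals $\pi^\star$ in a neighborhood of the origin that does not depend on $L$.
2. Every certified run on $\Omega$ with $\pi^0=\pi_L$ and $V^0\le V^{\pi_L}+1/L$ satisfies
$$V^{\pi^i}(x)\ge V^\star(x)+c\qquad\text{for all }x\in\mathcal O\text{ and all }i\le cL.$$

*Proof.* Part 1 follows from (19) when $\sigma$ is small. Put $M=13C_0\beta^2$, and choose $\beta$ so small that
$$b_0\beta\le\tfrac18,\qquad\sqrt{15M/\mu}\le\tfrac1{16},\qquad M<c_1/4.$$
Let
$$\mathcal P=\big\{|\tau+10|\le\tfrac18,\ -\tfrac18\le y\le b_0\beta,\ |z|_\infty\le\tfrac18\big\}.$$

A trajectory of $\pi_L$ from $\mathcal P$ reaches $\tau=-3$ within time $15$. Up to then, $\int r\,dt\le12C_0\beta^2$, so by (18) its coordinates $y$ and $z$ move by at most $1/16$. It spends more than two time units in $-8\le\tau\le-4$, where $w=-\beta$. It therefore reaches $\tau=-3$ with $y\le-b_0\beta$. For large $L$, this is below $-3/L$, and $w=0$ afterwards. Hence, for large $L$ and all $i$,
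$$E^i\le12C_0\beta^2+1/L\le M\quad\text{on }\mathcal P. \tag{21}$$

Set $d=b_0\beta/4$, and let $\mathcal O$ be the interior of $\mathcal P\cap\{y\ge2d\}$. Suppose that $(i+1)s\le d$ and that some $x\in\mathcal O$ has $V^{\pi^i}(x)-V^\star(x)<\mu d^2/10$. Join $x$ to the face $y=-1/8$ of $\mathcal P$ by a segment in the $y$-direction. Move this segment by $\pi^i$ for time $10$.

By (18) and (21), each arc stays within $1/16$ of the corresponding optimal arc. In particular, it lies in $[-1/2,1/2]^n$ during its last quarter unit of time. The arc from the face ends with $y\le-1/16\le-d$. By (1) and (18), the arc from $x$ ends with $y\ge d$. The image is therefore a $d$-crossing, and hence an $(i+1)s$-crossing.

By Lemma 8, some arc ends where $E^i>\theta$. By (4) and (20), it is on the wall during its last quarter unit of time. Lemma 7(b) gives $\int r\,dt\ge c_1/4>M$, which contradicts (4) and (21).

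The gap on $\mathcal O$ is thus at least $\mu d^2/10$ whenever $i+1\le dL/C_2$. This proves part 2. ∎

### C. A Matching Upper Bound

The following construction restores the optimal policy one thin shell at a time, working outward from the origin.

**Theorem 3.** Let Assumption 2 hold, and let $\Delta>0$. Let $\pi^0$ be smooth and equal to $\pi^\star$ on $\{V^\star\le\Delta\}$. Suppose that, for every $x\in\Omega$, each $u$ on the segment from $\pi^\star(x)$ to $\pi^0(x)$ lies in $\mathbb U$ and satisfies $r(x,u)\le l(x,u)/2$. Then there is a certified run on $\Omega$ from $\pi^0$, with smooth actors and critics, such that
$$V^0\le V^{\pi^0}+\Delta,\qquad V^{i+1}\le V^i,\qquad\pi^i=\pi^\star\text{ on }\Omega\text{ for }i\ge4\bar c/\Delta.$$

*Proof.* Let $\delta=\Delta/4$. Let $\lambda$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Write $\lambda_j=\lambda(V^\star/\delta-j)$, and define
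$$\pi^i=\pi^\star+\lambda_{i+2}(\pi^0-\pi^\star),\qquad V^i=V^\star+\phi_i(V^\star)+U^i,$$
where
$$\phi_i(s)=\int_0^s\big[\lambda(t/\delta-i)-\lambda(t/\delta-i-4)\big]dt,\qquad U^i=\int_0^\infty\lambda_{i+3}\,r\,dt.$$
The last integral is taken along $\pi^0$. Since $\frac d{dt}V^\star\le-l/2$ along $\pi^0$, the function $U^i$ is smooth and vanishes on $\{V^\star\le(i+3)\delta\}$.

For $i=0$, the formula returns the given policy. Both $\phi_i$ and $U^i$ are nonnegative and nonincreasing in $i$. Moreover, $\phi_0\le\Delta$ and $U^0\le V^{\pi^0}-V^\star$. This gives the stated bounds on the critics, and $\pi^i=\pi^\star$ on $\Omega$ once $i\delta\ge\bar c$.

To check the certificates, let $\pi$ be $\pi^i$ or, if $i\ge1$, $\pi^{i-1}$. It equals $\pi^0$ on $\{V^\star\ge(i+3)\delta\}$, so $\frac d{dt}U^i=-\lambda_{i+3}r$ along $\pi$. Also $\frac d{dt}V^\star=r-l\le-r$. Therefore
$$H(x,\pi,\nabla V^i)\le\big(1-\phi_i'(V^\star)-\lambda_{i+3}\big)\,r.$$
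The right-hand side is nonpositive in each of three regions:

- Where $V^\star\le(i+1)\delta$, we have $r=0$.
- Where $(i+1)\delta\le V^\star\le(i+4)\delta$, we have $\phi_i'=1$.
- Where $V^\star\ge(i+4)\delta$, we have $\lambda_{i+3}=1$. ∎

**Remark 4.** By (17), Theorem 3 applies to $\pi_L$ with $\Delta=1/L$ when $L$ is large. Consider certified runs from $\pi_L$ whose initial critic is accurate to $1/L$. The least number of iterations in which such a run reaches a fixed, sufficiently small cost error is $\Theta(L)$. This holds for the uniform error, and for the mean error under any fixed state distribution with a positive density on $\Omega$.

**Remark 5.** The run in Theorem 3 chooses its own initial critic and need not satisfy the left inequality in (2). Thus the lower bound applies to RCTAC, but its sharpness is proved only for the larger class of certified runs. Neither lower bound covers discontinuous actors or the practical variant [1, Algorithm 4], which does not enforce (2) and (3).

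## V. Examples

### A. Example I: Linear Time Invariant System

The aircraft model in [1, Section IV-A] has three states, one input and identity weights. It has $|\det[B,AB,A^2B]|\approx0.028$, so Assumption 1 holds. By Theorem 1 and Remark 1, it has permanent traps with arbitrarily large suboptimality.

Assumptions 2 and 3 also hold. Indeed, $r=v^2$, and $A^\star x$ takes every direction because $A^\star$ is invertible. So Theorems 2 and 3 apply as well. They continue to apply on a small sublevel set of $V^\star$ if the input is restricted to an interval around zero.

### B. Example II: Nonlinear and Input Non-Affine System

Let $x\in\mathbb R^2$, $|u|\le1$ and $q(u)=(\sin u,\,1-\cos u)^\top$. Consider
$$\dot x=-x+q(u),\qquad l=|x|^2+u^2-x^\top q(u).$$
Since $|q(u)|\le|u|$, we have $l\ge(|x|^2+u^2)/2$. Direct substitution gives $V^\star=|x|^2/2$, $\pi^\star=0$ and $r=u^2\ge|f(x,u)-f(x,0)|^2$.

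Assumption 2 holds for every $\bar c$, and Assumption 3 holds at any interior state with $\bar x_2\ne0$. The optimal action is to apply no input. Even so, a certified method with an initial critic accurate to $1/L$ needs order $L$ iterations to remove the cost of the small smooth feedback (19).

## VI. Conclusion

This paper studied what shared certificates and nonincreasing critics can guarantee when the actors are locally Lipschitz. On controllable single-input LQ problems with at least two states and positive definite cost, a Lipschitz initial policy and its exact critic can block all improvement beyond a prescribed $\epsilon$ on a given compact set. On smooth nondegenerate nonlinear problems, smooth $O(L)$-Lipschitz policies with critics accurate to $1/L$ can require order $L$ iterations, and this order is sharp for those policies among certified runs.

Better inner optimization therefore cannot supply the global guarantee claimed for RCTAC. Such a guarantee must restrict the output of the warm-up phase, let the critic increase, admit less regular actors, or drop the shared certificate.
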